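# A One-Projection Proof That Factor Group-Sparse Regularizers Match Schatten-$p$ Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Ding, Chen and Udell showed that minimizing a group-sparse penalty over the factorizations of a matrix yields a multiple of $\sum_i\sigma_i^p$, where the $\sigma_i$ are the singular values. The short proofs found elsewhere rely on a singular value inequality for sums or products of matrices. This paper gives a proof that needs no such inequality. Its only matrix estimate is one trace computation with an orthogonal projection. A scalar integral and the arithmetic–geometric mean inequality finish the argument. The proof gives the original constants and minimizers, and it applies to every $0<p\le1$.

## 1 Introduction

Many estimation problems, including matrix completion and robust principal component analysis, ask for a matrix of low rank. Rank is hard to optimize, so it is usually replaced by a penalty on the singular values. For large matrices it helps to express that penalty through two thin factors.

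**Schatten-$p$ norms.** Let $X\in\mathbb R^{m\times n}$ have nonzero singular values $\sigma_1,\dots,\sigma_r$. For $0<p\le 1$, its Schatten-$p$ (quasi-)norm is defined by $\|X\|_{S_p}^p=\sum_{i=1}^r\sigma_i^p$. This sum is the nuclear norm $\|X\|_*$ at $p=1$ and tends to the rank as $p\to0$.

**Factor group-sparse regularizers.** The main theorem of Fan et al. [1, Theorem 2] states that, for $\alpha>0$, $q\in\{1,\frac12,\frac14,\dots\}$ and $r\le d\le\min(m,n)$,

$$
\min_{X=\sum_{j=1}^d a_jb_j^T}\ \sum_{j=1}^d\Big(\frac1q\|a_j\|^q+\alpha\|b_j\|\Big)=\Big(1+\frac1q\Big)\alpha^{q/(q+1)}\sum_{i=1}^r\sigma_i^{q/(q+1)},\tag{1}
$$

$$
\min_{X=\sum_{j=1}^d a_jb_j^T}\ \sum_{j=1}^d\Big(\frac1q\|a_j\|^q+\frac\alpha2\|b_j\|^2\Big)=\Big(\frac12+\frac1q\Big)\alpha^{q/(q+2)}\sum_{i=1}^r\sigma_i^{2q/(q+2)}.\tag{2}
$$

Their Theorem 1 follows by taking $q=1$. Their generalization bounds for matrix completion are separate results and are not treated here.

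The difficult part of (1) and (2) is the lower bound

$$
\sum_{i=1}^r\sigma_i^p\le\sum_{j=1}^d\big(\|a_j\|\,\|b_j\|\big)^p\qquad\text{whenever } X=\sum_{j=1}^d a_jb_j^T,\quad 0<p\le1.\tag{3}
$$

This inequality is also known in the theory of $p$-nuclear operators on Hilbert space [2].

**Proofs by subadditivity or factorization.** Valtonen Örnhag, Olsson and Heyden [3] and Giampouras et al. [4] obtain (3) by citing the inequality

$$
\sum_i f(\sigma_i(Y+Z))\le\sum_i f(\sigma_i(Y))+\sum_i f(\sigma_i(Z))\tag{4}
$$

for concave nondecreasing $f$ with $f(0)=0$. This inequality goes back to Rotfel'd; see Thompson [5]. The authors of [4] present their derivation as a simplification of [1]. The deduction is immediate, so all the work lies in (4). The recent survey [6] derives a refinement of (4) from Thompson's matrix triangle inequality and the Aujla–Bourin inequality.

Tao, Qian and Pan [7, Proposition 2.1] treat equal exponents on the two factors. They combine Jensen's inequality with the Schatten norm factorization theorem of Shang, Liu and Cheng [8]. A version with general exponents is recorded in [9], where it is attributed to Jia et al.

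**Proofs by capping.** The closest earlier arguments use the functions $\min(x,\tau)$. Audenaert [10] proves a generalization of (4) by writing $f$ as an integral of these functions and separating the singular values above and below $\tau$. His matrix input is the Thompson–Freede inequalities. A case of Li's Lemma 2.1 in [11] is

$$
\sum_i\min(\sigma_i(X),\tau)\le k\tau+\|L\|_*\qquad\text{if }\operatorname{rank}(X-L)\le k.\tag{5}
$$

Li proves it from the Weyl–Ky Fan inequality $\sigma_{i+k}(X)\le\sigma_i(L)$. Combining (5) with the triangle inequality for the nuclear norm and integrating over $\tau$ gives (3). This is the simplest complete route we can assemble from the literature.

**Our method and contributions.** We keep the capping and integration from this last route and remove its singular value inequalities.

- We prove the capped form of (3) by projecting onto the span of the large terms and taking a trace.
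- We deduce (1) and (2) together, without requiring $q$ to be a power of $\frac12$ and without an upper bound on $d$.
- We recover (4) for $f(x)=x^p$ as a corollary.

The contribution is the proof, not the statements. Its devices are classical. Compressing by the singular vectors and taking a trace is the standard proof of (3) at $p=1$. Using the diagonal of a projection as weights in $[0,1]$ is familiar from proofs of Ky Fan's maximum principle [12]. We have not seen them combined in this way to prove (3).

**Notation.** Vector norms are Euclidean. We write $X=USV^T$ for a thin singular value decomposition (SVD). Here $S=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$, and $U=[u_1,\dots,u_r]$ and $V=[v_1,\dots,v_r]$ have orthonormal columns. For a factorization $X=\sum_{j=1}^da_jb_j^T$, we put

$$t_j=\|a_j\|\,\|b_j\|.$$

Complete proofs are in the supplement after Section 5. They use none of the results cited above.

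## 2 Capped column norms dominate capped singular values

There are two easy bounds on a sum of rank-one matrices. Its rank is at most the number of nonzero terms, and its nuclear norm is at most $\sum_jt_j$. The following theorem interpolates between them by counting the large terms and adding up the small ones.

**Theorem 1.** *For every factorization $X=\sum_{j=1}^da_jb_j^T$ and every $\tau>0$,*

$$
\sum_{i=1}^r\min(\sigma_i,\tau)\le\sum_{j=1}^d\min(t_j,\tau).\tag{6}
$$

For small $\tau$ this is the rank bound, and for large $\tau$ it is the nuclear norm bound. The SVD gives equality for every $\tau$.

The proof places the single number $\operatorname{tr}\big(\tau P+(I-P)S\big)$ between the two sides of (6), where $P$ projects onto the span of the vectors $U^Ta_j$ with $t_j>\tau$. This has two advantages over the earlier routes:

- **Only one spectrum appears.** We never consider the singular values of a factor, a partial sum or a compression. Hence no comparison theorem is needed, such as the min–max principle, Weyl's inequalities or majorization.
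- **The terms need no preparation.** They need not be sorted, balanced, nonzero or linearly independent, and there is no induction on their number.

## 3 From capped sums to Schatten-$p$ norms

For $0<p<1$, the power $x^p$ is a positive mixture of the functions $\min(x,\tau)$. Thus Theorem 1 implies (3), and balancing each pair $a_j,b_j$ gives the main result.

**Theorem 2.** *Let $\alpha,q,s>0$, define $p$ by $\frac1p=\frac1q+\frac1s$, and suppose $p\le1$. For every $X\in\mathbb R^{m\times n}$ of rank $r$ and every $d\ge r$,*

$$
\min_{X=\sum_{j=1}^d a_jb_j^T}\ \sum_{j=1}^d\Big(\frac1q\|a_j\|^q+\frac\alpha s\|b_j\|^s\Big)=\frac{\alpha^{p/s}}p\sum_{i=1}^r\sigma_i^p.\tag{7}
$$

*The minimum is attained at*

$$
a_j=\alpha^{1/(q+s)}\sigma_j^{s/(q+s)}u_j,\qquad b_j=\alpha^{-1/(q+s)}\sigma_j^{q/(q+s)}v_j\qquad(j\le r),\tag{8}
$$

*with $a_j=0$ and $b_j=0$ for $j>r$.*

Taking $s=1$ gives $p=q/(q+1)$ and identity (1). Taking $s=2$ gives $p=2q/(q+2)$ and identity (2). In both cases $q\le1$ implies $p\le\frac23$, so every case of [1, Theorems 1 and 2] is covered. The factors (8) specialize to the minimizers given there.

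## 4 Application to subadditivity and to minimizers

The inequality from which [3, 4] derive (3) now becomes a consequence.

**Corollary 1.** *For $0<p\le1$ and $Y,Z\in\mathbb R^{m\times n}$, we have $\|Y+Z\|_{S_p}^p\le\|Y\|_{S_p}^p+\|Z\|_{S_p}^p$.*

The proof also shows that optimal factors reveal the rank, however large $d$ is.

**Corollary 2.** *If $p<1$, every minimizer in (7) has exactly $r$ indices $j$ for which $a_j$ and $b_j$ are both nonzero. At all other indices both vectors vanish.*

## 5 Conclusion

The identities of Fan et al. follow from one trace estimate and two scalar facts. Beyond the existence of the SVD, the linear algebra consists of the Cauchy–Schwarz inequality and the basic properties of an orthogonal projection. The exponents enter only in the scalar steps, so one argument covers all the regularizers.

## Supplement: proofs

### A Proof of Theorem 1

The case $X=0$ is trivial, so assume $r\ge1$. Put $x_j=U^Ta_j$ and $y_j=V^Tb_j$. Since $U$ and $V$ have orthonormal columns,

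$$
S=U^TXV=\sum_{j=1}^dx_jy_j^T,\qquad\|x_j\|\,\|y_j\|\le t_j.
$$

Let $J=\{j:t_j>\tau\}$, and let $P$ be the orthogonal projection of $\mathbb R^r$ onto $\operatorname{span}\{x_j:j\in J\}$. Then

$$
\begin{aligned}
\sum_{i=1}^r\min(\sigma_i,\tau)
&\le\sum_{i=1}^r\big(P_{ii}\,\tau+(1-P_{ii})\,\sigma_i\big)=\operatorname{tr}\big(\tau P+(I-P)S\big)\\
&=\tau\operatorname{tr}P+\sum_{j\notin J}y_j^T(I-P)x_j\\
&\le\tau|J|+\sum_{j\notin J}t_j=\sum_{j=1}^d\min(t_j,\tau).
\end{aligned}
$$

The first line holds because $P_{ii}=\|Pe_i\|^2\in[0,1]$ and $S$ is diagonal. The second uses $S=\sum_jx_jy_j^T$ and $(I-P)x_j=0$ for $j\in J$. The third uses $\operatorname{tr}P=\operatorname{rank}P\le|J|$, the Cauchy–Schwarz inequality, and $\|(I-P)x_j\|\le\|x_j\|$. ∎

### B Proof of Theorem 2

For $0<p<1$ and $x>0$,

$$
\int_0^\infty\min(x,\tau)\,\tau^{p-2}\,d\tau=\int_0^x\tau^{p-1}\,d\tau+x\int_x^\infty\tau^{p-2}\,d\tau=\frac{x^p}{p(1-p)}.
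$$

The first and last expressions also agree at $x=0$. Multiplying (6) by $\tau^{p-2}$ and integrating therefore gives $\sum_i\sigma_i^p\le\sum_jt_j^p$, which is (3). For $p=1$, take $\tau$ in (6) larger than every $\sigma_i$ and $t_j$.

The arithmetic–geometric mean inequality with weights $\frac pq+\frac ps=1$ gives

$$
\frac1q\|a_j\|^q+\frac\alpha s\|b_j\|^s\ \ge\ \frac1p\big(\|a_j\|^q\big)^{p/q}\big(\alpha\|b_j\|^s\big)^{p/s}=\frac{\alpha^{p/s}}p\,t_j^p.\tag{9}
$$

Summing over $j$ and applying (3) proves the lower bound in (7).

The vectors (8) satisfy $a_jb_j^T=\sigma_ju_jv_j^T$ and $\|a_j\|^q=\alpha\|b_j\|^s=\alpha^{p/s}\sigma_j^p$ for $j\le r$. Hence they factor $X$ and attain the bound. ∎

### C Proofs of the corollaries

For Corollary 1, expand $Y$ and $Z$ into rank-one terms by their SVDs. Apply (3) to the combined expansion of $Y+Z$. ∎

For Corollary 2, a minimizer gives equality in (3) and in each instance of (9). Equality in (9) shows that $t_j=0$ forces $a_j=0$ and $b_j=0$. The difference between the two sides of (6) is continuous and nonnegative in $\tau$. By equality in (3), its integral against $\tau^{p-2}$ is zero, so it vanishes for every $\tau>0$. Choosing $\tau$ below every $\sigma_i$ and every positive $t_j$ gives $r=\#\{j:t_j>0\}$. ∎
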